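\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Uncertainty quantification with empirical Bayesian neural networks under arbitrary design and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Franssen and Szab\'o showed that the credible balls of empirical Bayesian neural networks become confidence sets when inflated by a large multiple of $\log^3n$. Their theorem needs a nearly optimal network with a nearly orthogonal last layer, uniform design, Gaussian noise and known smoothness. We construct a data driven inflation factor that gives finite sample coverage over a whole smoothness class, for every network, every design distribution and all noise of bounded conditional variance. The radius equals $1+o(1)$ times the true error of the centre, up to a remainder. It adapts to the smoothness and to the intrinsic dimension of the design without logarithmic loss. We prove that the remainder is optimal up to a constant when the smoothness exceeds a quarter of the intrinsic dimension, and up to a logarithm otherwise. In the second regime an unknown design changes its exponent.
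\end{abstract}

\section{Introduction}

Deep neural networks are accurate regression estimators in a wide range of models. They attain nearly minimax rates over compositional classes \cite{SH} and Besov classes \cite{Suz}, and they profit from covariates of low intrinsic dimension \cite{NI}. Over H\"older balls even the logarithmic factors have now been removed \cite{Nag}. Such results do not tell the user how far a particular trained network is from the truth. Bayesian credible sets are a popular answer to this question, but in nonparametric models their frequentist coverage can fail, and positive results usually involve an inflation factor or a restriction on the truth \cite{Cox,SVZ,RS}.

Franssen and Szab\'o \cite{FS} introduced the empirical Bayes deep neural network (EBDNN). A network is trained on one part of the data, its output weights receive a prior, and a second part of the data gives the posterior. Their main result \cite[Theorem 2.10]{FS} says that the $L_2$-credible ball, inflated by a large multiple of $\log^3n$, has asymptotic coverage over a Sobolev ball of known smoothness $\beta$. The inflated radius is of order $n^{-\beta/(2\beta+d)}\log^3n$. The design is uniform and the noise is Gaussian with known variance. The network must be sparse, must nearly minimize the empirical risk, and must have a nearly orthogonal last layer. Standard training guarantees none of these three properties.

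The closest later work is that of Ohn \cite{Ohn}. He obtains adaptive balls from a fully Bayesian network, with a fixed inflation factor and without sample splitting. The errors are standard normal, and coverage holds for truths that satisfy a condition called complexity polish, which he verifies for typical H\"older and compositional functions.

Coverage over a whole smoothness class is the subject of the frequentist theory of honest confidence balls \cite{Li,Bar,CL,RV}. Robins and van der Vaart \cite{RV} estimate the error of an arbitrary centre by a $U$-statistic, assuming a known design distribution. Aronow and Lopatto \cite{AL} allow an unknown design density between two known positive constants, for bounded responses. Their radius is within a constant multiple of the error, up to the testing rate $n^{-2\beta/(4\beta+d)}$, and the multiple depends on the density bounds. This excludes covariates on an unknown low dimensional set, a standard motivation for deep learning.

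In this paper we keep the inflated credible balls of \cite{FS} and estimate the inflation factor from held-out data. This strengthens their theorem in three ways.
\begin{itemize}
\item Coverage is at least $1-\alpha$ at finite $n$, with no condition on the network or its training. Over H\"older balls the design is arbitrary and unknown. The noise may be heteroscedastic and heavy tailed, and binary classification is included. The Sobolev model of \cite{FS} is covered as well.
\item The radius equals the true error up to a factor $1+o(1)$ and a remainder that is polynomially smaller than the minimax rate of the class. It has the exact minimax order over a range of unknown smoothness levels and for unknown intrinsic dimension.
\item The remainder has the optimal exponent. Without density bounds, and at low smoothness, this exponent differs from that of the testing rate. We also determine, up to logarithms, how many unlabelled covariates restore the testing rate.
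\end{itemize}

Several ingredients come from earlier work. Credible sets were tuned by risk estimation in \cite{SVZ2} and by calibrating a temperature in \cite{SM}. Second order $U$-statistics with an inverse Gram matrix from a separate sample appear in \cite{MNR}, and with regularization in the kernel tests of \cite{HSL}. The linear analogue of our error estimation problem is studied in \cite{KV}. Our lower bounds use random signs \cite{IS} and moment matching \cite{LNS,WY}. The step that removes all conditions on the design is a bound on both the bias and the variance of the statistic by the numbers of occupied dyadic cubes.

Section \ref{sec:main} contains the procedure, the assumptions and the results, and Section \ref{sec:disc} discusses their limits. The main results are proved in Appendix \ref{app:main}. The proofs rest on the spline bounds of Appendix \ref{app:spline} and on the results for a general last layer in Appendix \ref{app:general}.

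\section{Main results}\label{sec:main}

We observe $n\ge10$ independent copies of a pair $(X,Y)$ with
\begin{equation}\label{eq:model}
X\sim P\ \text{on }[0,1]^d,\qquad \EE(Y\mid X)=f_0(X),\qquad \Var(Y\mid X)\le\sigma^2 .
\end{equation}
The loss is the norm $\|\cdot\|_P$ of $L_2(P)$, so that $\|f-f_0\|_P^2$ is the excess prediction risk of $f$. We fix $\alpha\in(0,1)$ and $\beta,M,\sigma>0$. We write $|\cdot|$ for the Euclidean norm and $Tf=\max(-M,\min(M,f))$. Constants may depend on the fixed parameters of a statement, but never on the sample sizes, the network or the law of $(X,Y)$.

\subsection{The EBDNN prior with frozen nodes}\label{sec:prior}

Split off five disjoint samples $\DD_{n,1},\dots,\DD_{n,5}$ of size $m=\lfloor n/5\rfloor$. The first three produce a posterior and a centre, and the last two produce the inflation factor.

On $\DD_{n,1}$ we train a network $f^{\rm NN}$ by any method. Its last hidden layer has $k\le n$ nodes, which we multiply by a common constant so that their squares sum to at most one at every point. They may be collinear or zero. A \emph{learned block} is either this vector of nodes or the single node $Tf^{\rm NN}/M$.

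We add nodes that are not trained. Fix an integer $q>2\beta+1$ and put
\[
\bar J=\Big\lceil\frac{\log_2n}{2\beta}\Big\rceil,\qquad H=\bar J+1,\qquad \bar p=n+H(2^{\bar J}+q)^d,
\]
\[
\delta=\frac1{2\sqrt{\log n}},\qquad \Lambda=\frac6{\delta^2}\log\frac{8n\bar p}{\alpha}.
\]
Thus $H\asymp\log n$, $\Lambda\asymp\log^2n$, $\delta\le1/2$ and $\Lambda\ge3$. Let $B$ be the cardinal B-spline of order $q$, supported on $[0,q]$, and let
\[
B_{ju}(x)=\prod_{i=1}^dB(2^jx_i-u_i),\qquad j\ge0,\quad u\in\{1-q,\dots,2^j-1\}^d .
\]
Let $\mathcal I_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $S_{ju}$ be the union of those cubes of $\mathcal I_j$ on which $B_{ju}$ is not identically zero. Each cube lies in $q^d$ of these sets, each set contains at most $q^d$ cubes, and $\sum_uB_{ju}=1$.

By \cite[Lemma 1]{Suz}, a tensor B-spline can be approximated uniformly within $\epsilon$ by a ReLU network of depth $O(\log(1/\epsilon))$ that vanishes outside its support. Clipping to $[0,1]$ gives ReLU networks $\tilde B_{ju}$ with
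\begin{equation}\label{eq:emul}
0\le\tilde B_{ju}\le1_{S_{ju}},\qquad |\tilde B_{ju}-B_{ju}|\le(nHq^d)^{-1}1_{S_{ju}} .
\end{equation}
The \emph{frozen nodes up to level} $J\le\bar J$ are the functions $(q^dH)^{-1/2}\tilde B_{ju}$ with $j\le J$. Together with a learned block they form a last layer $\phi$. It has at most $\bar p$ coordinates and satisfies $|\phi(x)|^2\le2$. No orthogonalization is applied.

For each of these $2H$ layers we take the prior
\[
f=w^T\phi,\qquad w_i\stackrel{iid}\sim N(0,\sigma^2/\Lambda),
\]
and compute the posterior $\Pi_\phi$ from $\DD_{n,2}$ with the working likelihood $N(f(X),\sigma^2)$. The posterior $\hat\Pi$ is the one that minimizes
\[
\sum_{(X,Y)\in\DD_{n,3}}\int\big(Y-Tf(X)\big)^2\,d\Pi_\phi(f).
\]
Our default centre is $\hat f=\int Tf\,d\hat\Pi(f)$.

\subsection{Assumptions on the model}

We state smoothness in a form that covers H\"older and Sobolev balls together. For $t\ge1$ let
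\[
\nu_j(t)=\sum_{I\in\mathcal I_j}\min\{1,tP(I)\}.
\]
This is roughly the number of cubes visited by $t$ draws from $P$.

\begin{definition}\label{def:class}
The class $\cF^s(M)$ consists of the pairs $(f,P)$ with $\|f\|_\infty\le M$ for which there are coefficients $c_{ju}$ such that, for all $J,j\ge0$ and $t\ge1$,
\begin{align}
\Big\|f-\sum_{i\le J}\sum_uc_{iu}B_{iu}\Big\|_P&\le M2^{-Js},\label{eq:c1}\\
\sum_uc_{ju}^2\min\{1,tP(S_{ju})\}&\le M^24^{-js}\nu_j(t).\label{eq:c2}
\end{align}
\end{definition}

\begin{lem}\label{lem:examples}
Let $0<s<q-1$. There is a constant $C$ such that $(f,P)\in\cF^s(CM_0)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $f$ lies in the H\"older ball $C^s_d(M_0)$ and $P$ is arbitrary.
\item[(b)] $f$ lies in the Sobolev ball $S^s_d(M_0)$, $\|f\|_\infty\le M_0$, and $P$ has a density between two fixed positive constants, on which $C$ may then depend.
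\end{enumerate}
\end{lem}

\begin{assumption}\label{ass}
The data follow \eqref{eq:model} and $(f_0,P)\in\cF^\beta(M)$.
\end{assumption}

This is the only assumption needed for coverage. Since the classes decrease in $s$, the number $\beta$ is a lower bound on the smoothness.

To describe the size of the balls, write $P\in\cP(d_*,K_*)$ if, for every $j$, at most $K_*2^{jd_*}$ cubes of $\mathcal I_j$ have positive mass. Here $0<d_*\le d$. Every $P$ lies in $\cP(d,1)$. A distribution on a compact $d_*$-dimensional Lipschitz manifold lies in $\cP(d_*,K_*)$ for some $K_*$. The procedure uses neither $d_*$ nor $K_*$.

\subsection{Uncertainty quantification with a data driven inflation factor}

We begin with recovery. The following bound removes the logarithmic factor and the conditions on the network from \cite[Theorem 2.8]{FS}.

\begin{thm}\label{thm:rate}
Let Assumption \ref{ass} hold, let $(f_0,P)\in\cF^s(M')$ for some $s\ge\beta$, and let $P\in\cP(d_*,K_*)$. For every $\gamma>0$ there is $C$ such that, for large $n$, with probability at least $1-\gamma$,
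\[
\|\hat f-f_0\|_P^2\le\int\|Tf-f_0\|_P^2\,d\hat\Pi(f)\le C\min\Big\{n^{-\frac{2s}{2s+d_*}},\ \|f^{\rm NN}-f_0\|_P^2+\frac{\log^2n}n\Big\}.
\]
\end{thm}

As in \cite{FS}, let $r_\alpha$ be the posterior $(1-\alpha)$-quantile of $\|f-\hat f\|_P$ and put
\[
C_\alpha(L)=\{f:\|f-\hat f\|_P\le Lr_\alpha\}.
\]
In the setting of \cite{FS}, the frozen nodes already allow a constant $L$ for any network. The mechanism is the one known for spline priors of known smoothness \cite{YG}.

\begin{prop}\label{prop:const}
Let Assumption \ref{ass} hold with $P$ uniform. Use the layer made of any $k\le n^{d/(2\beta+d)}$ learned nodes and the frozen nodes up to level $\lfloor\log_2n/(2\beta+d)\rfloor$, and centre the ball at the posterior mean. For every $\gamma>0$ there are constants $L,C$ such that, for large $n$, with probability at least $1-\gamma$, we have $f_0\in C_\alpha(L)$ and $r_\alpha\le Cn^{-\beta/(2\beta+d)}$.
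\end{prop}

For a given layer this radius does not depend on the responses in $\DD_{n,2}$, so it cannot follow the actual error. We therefore estimate $L$, in three steps.

\medskip\noindent\emph{Step 1: the resolution.} Let $X'_1,\dots,X'_\ell$ be the covariates of $\DD_{n,4}$ together with any further independent draws from $P$, where $m\le\ell\le n^2$. Without unlabelled data $\ell=m$. If $P$ is known, we simulate and take $\ell=n^2$. Let $D_j$ be the number of cubes of $\mathcal I_j$ that contain one of these points. Put $\lambda=\Lambda/\ell$, $v=\sigma^2+4M^2$ and
\begin{equation}\label{eq:z}
z(N,\gamma)=\frac vm\Big(4\sqrt{N/\gamma}+\frac2{\delta\gamma}\Big).
\end{equation}
For $j,J\le\bar J$ define
\begin{gather*}
\hat\nu_j=4D_j+\frac{32H}\alpha,\qquad \hat N_J=1+q^d\sum_{j\le J}\hat\nu_j,\qquad z_J=z(\hat N_J,\alpha/2),\\
b_J^2=3M^2\Big(4^{-J\beta}+\lambda q^dH\sum_{j\le J}4^{-j\beta}\hat\nu_j\Big).
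\end{gather*}
Let $\hat J$ minimize $z_J+b_J^2$.

\medskip\noindent\emph{Step 2: the error estimate.} Let $\psi$ be the layer made of the node $\hat f/M$ and the frozen nodes up to level $\hat J$. Put
\[
\kappa(x,x')=\psi(x)^T\Big(\frac1\ell\sum_{i=1}^\ell\psi(X_i')\psi(X_i')^T+\lambda I\Big)^{-1}\psi(x').
\]
Up to the factor $\sigma^2/\ell$, this is the posterior covariance function of the layer $\psi$ at the design $X'_1,\dots,X'_\ell$. With the residuals $e_i=Y_i-\hat f(X_i)$ of $\DD_{n,5}$, let
\[
U=\frac1{m(m-1)}\sum_{i\ne i'}e_i\,\kappa(X_i,X_{i'})\,e_{i'} .
\]

\medskip\noindent\emph{Step 3: the inflation factor.} Set
\[
\hat R^2=\frac{1+\delta}{1-\delta}\,(U+z_{\hat J})_++b_{\hat J}^2,\qquad \hat L=\hat R/r_\alpha .
\]

The radius $\hat Lr_\alpha=\hat R$ can be computed without knowing $P$. When the centre is the mean of a Gaussian posterior, inflating by $\hat L$ is the same as replacing $\sigma$ by $\hat L\sigma$ in the prior and the likelihood. The ball is then the uninflated credible ball for an empirical Bayes choice of the working variance.

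The next theorem is our main result. It holds for the default centre, and equally for the clipped network or the clipped posterior mean of the original procedure of \cite{FS}.

\begin{thm}\label{thm:cover}
Let Assumption \ref{ass} hold, and let $\hat f$ be any centre computed from $\DD_{n,1},\DD_{n,2},\DD_{n,3}$ with $\|\hat f\|_\infty\le M$.
\begin{enumerate}
\item[(i)] For every $n\ge10$,
\[
\PP\big(f_0\in C_\alpha(\hat L)\mid\DD_{n,1},\DD_{n,2},\DD_{n,3}\big)\ge1-\alpha .
\]
\item[(ii)] Let $P\in\cP(d_*,K_*)$ and
\[
\rho_n=n^{-\frac{2\beta}{4\beta+d_*}}+\Big(\frac{\log^3n}{\ell}\Big)^{\beta/d_*}.
\]
For every $\gamma>0$ there is $C$ such that, for large $n$, with probability at least $1-\gamma$,
\[
\Big|\hat Lr_\alpha-\|\hat f-f_0\|_P\Big|\le\frac{2}{\sqrt{\log n}}\,\|\hat f-f_0\|_P+C\rho_n .
\]
\end{enumerate}
\end{thm}

The smallest factor for which the ball contains $f_0$ is $\|\hat f-f_0\|_P/r_\alpha$. By (ii), the ratio of $\hat L$ to this factor tends to one whenever the error is of larger order than $\rho_n$. Combining the two theorems gives the following bound.

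\begin{cor}\label{cor}
Under the conditions of Theorem \ref{thm:rate}, and with the default centre,
\[
\hat Lr_\alpha=O_{\PP}\Big(\min\big\{n^{-\frac s{2s+d_*}},\,\|f^{\rm NN}-f_0\|_P\big\}+\rho_n\Big),
\]
uniformly over the class. If $\beta>d_*/4$ or $\ell=n^2$, the radius is $O_\PP(n^{-s/(2s+d_*)})$ for every $s\in[\beta,2\beta]$. Otherwise this holds for $\beta\le s<\beta d_*/(d_*-2\beta)$.
\end{cor}

In the model of \cite{FS} the design is known. For every $\beta>0$ the radius $n^{-\beta/(2\beta+d)}\log^3n$ is therefore replaced by $n^{-s/(2s+d)}$, where $s\in[\beta,2\beta]$ is the unknown smoothness. If the network converges faster, for example because of compositional structure, the radius follows it down to $\rho_n$.

\subsection{Optimality of the remainder}

Both terms of $\rho_n$ are needed. Let $d_*\le d$ be a positive integer. Let $\mathcal M$ be the set of laws of $(X,Y)$ with $f_0\in C_d^\beta(M_0)$, with $P$ supported on $[0,1]^{d_*}\times\{0\}^{d-d_*}$, and with $Y\in\{-\sigma,\sigma\}$. For small $M_0$ these laws satisfy Assumption \ref{ass}, and $P\in\cP(d_*,1)$.

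\begin{thm}\label{thm:lower}
Consider statistics based on $n$ labelled and $\ell\ge m$ unlabelled observations.
\begin{enumerate}
\item[(i)] Suppose that $\PP(\|\check f-f_0\|_P\le\check R)\ge1-\alpha$ on $\mathcal M$. For every $\eta>0$ there is $c>0$ such that, for every $n$, some law in $\mathcal M$ with $f_0=0$ satisfies
\[
\PP\big(\check R\ge c\,n^{-2\beta/(4\beta+d_*)}\big)\ge1-2\alpha-\eta .
\]
\item[(ii)] Take the centre $\hat f=0$ and suppose that $\PP(\|\hat f-f_0\|_P\le\check R)\ge1-\alpha$ on $\mathcal M$. For every $C\ge1$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \sup_{\mathcal M}\ \PP\Big(\check R>C\|\hat f-f_0\|_P+c\,(\ell\log\ell)^{-\beta/d_*}\Big)\ge1-\alpha .
\]
\end{enumerate}
\end{thm}

Part (i) is the classical testing barrier. Part (ii) is the price of an arbitrary design for a method that must work around any centre. It persists if the factor $1+o(1)$ is relaxed to any constant.

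The second term of $\rho_n$ can dominate only if $\beta\le d_*/4$. It then exceeds the bound in (ii) by a factor of order $(\log n)^{4\beta/d_*}\le\log n$. Without unlabelled data the optimal exponent of the remainder is thus
\[
\min\Big\{\frac{2\beta}{4\beta+d_*},\ \frac\beta{d_*}\Big\}.
\]
For $\beta<d_*/4$, up to logarithms, $n^{2d_*/(4\beta+d_*)}$ covariates are necessary and sufficient to bring the remainder down to the testing rate.

\section{Discussion}\label{sec:disc}

The coverage proof of \cite{FS} compares an upper bound on the error of the network with a lower bound on the spread of the posterior. Near optimality gives the first bound and near orthogonality gives the second. Theorem \ref{thm:cover} needs neither, because the error is measured on held-out data. The scale of the ball then comes from this measurement and not from the working likelihood, which is why the noise may be misspecified.

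The method splits the sample and, as in \cite{FS}, takes $\beta$, $M$ and $\sigma$ as inputs, although here they are only bounds. The explicit constants are conservative, and we have not studied the procedure numerically. On complexity-polished truths the balls of \cite{Ohn} can be smaller than $\rho_n$, since they need not cover the whole class.

Two questions remain open for $\beta\le d_*/4$ without unlabelled data. One is the logarithmic gap in the remainder. The other is whether a method tied to a special centre can adapt over a longer range than Corollary \ref{cor} gives. Theorem \ref{thm:lower}(ii) does not exclude this.

\appendix
\section{Proofs of the main results}\label{app:main}

For a layer $\phi$ and $\lambda>0$, define the Gram matrix, the effective dimension and the penalized approximation error by
\begin{gather*}
G=\int\phi\phi^TdP,\qquad \cN=\tr\big(G(G+\lambda I)^{-1}\big),\\
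\cA(g)=\min_w\big\{\|g-w^T\phi\|_P^2+\lambda|w|^2\big\}.
\end{gather*}
We write $\hat G$ for the empirical Gram matrix of $t$ design points and always take $\lambda=\Lambda/t$. Here $t=m$ for the posterior and $t=\ell$ for the inflation factor. Inequalities between symmetric matrices refer to the positive semidefinite order. By Lemma \ref{lem:gram}, the event
\begin{equation}\label{eq:E}
(1-\delta)(G+\lambda I)\le\hat G+\lambda I\le(1+\delta)(G+\lambda I)
\end{equation}
has probability at least $1-\alpha/(4n)$. In statements with an arbitrary $\gamma$, it suffices to take $\gamma\in(0,1)$ and to bound the failure probability by a fixed multiple of $\gamma$ plus $o(1)$.

\subsection{Proof of Theorem \ref{thm:rate}}

The first inequality is Jensen's. Put $L_\phi=\int\|Tf-f_0\|_P^2\,d\Pi_\phi$ and condition on $\DD_{n,1},\DD_{n,2}$. Up to a term that does not depend on $\phi$, the selection criterion is a sum of $m$ independent copies of
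\[
\int\big\{g(X)^2+2g(X)(Y-f_0(X))\big\}\,d\Pi_\phi(f),\qquad g=f_0-Tf .
\]
This variable has mean $L_\phi$. Since $|g|\le2M$, Jensen's inequality bounds its second moment by $(4M^2+4\sigma^2)L_\phi\le4vL_\phi$. By Chebyshev's inequality, with probability at least $1-\gamma$, each of the $2H$ averages differs from its mean by at most
\[
\sqrt{8vHL_\phi/(m\gamma)}\le L_\phi/2+4vH/(m\gamma).
\]
On this event
\begin{equation}\label{eq:val}
\int\|Tf-f_0\|_P^2\,d\hat\Pi\le3\min_\phi L_\phi+16vH/(m\gamma).
\end{equation}

Now condition on $\DD_{n,1}$ only. Clipping does not increase the error. Lemma \ref{lem:post} and Markov's inequality therefore show that any one layer satisfies
\[
L_\phi\le\gamma^{-1}\big(6\cA(f_0)+4\sigma^2\cN/m\big)
\]
with probability at least $1-\gamma-1/n$. We apply this to two layers with learned block $Tf^{\rm NN}/M$.

For $J=0$, put weight $M$ on the learned node and zero elsewhere. This gives $\cA(f_0)\le\|f^{\rm NN}-f_0\|_P^2+M^2\Lambda/m$, while $\cN\le1+q^d$.

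For $J=\lfloor\log_2n/(2s+d_*)\rfloor\le\bar J$, use Lemma \ref{lem:approx} and $\nu_j(m)\le K_*2^{jd_*}$. They give $\cN\lesssim2^{Jd_*}$ and
\[
\cA(f_0)\lesssim4^{-Js}+\frac{\log^4n}n\max\{1,2^{J(d_*-2s)}\}\lesssim n^{-2s/(2s+d_*)}.
\]
Inserting both bounds in \eqref{eq:val} proves the theorem.\qed

\subsection{Proof of Proposition \ref{prop:const}}

Condition on $\DD_{n,1}$. Let $J$ be the stated level and $\varepsilon_n=n^{-\beta/(2\beta+d)}$. As in the preceding proof, $\cA(f_0)+\cN/m\lesssim\varepsilon_n^2$. By Lemma \ref{lem:post}, the posterior mean has error $O_\PP(\varepsilon_n)$, uniformly over the class. It remains to show that $r_\alpha\asymp\varepsilon_n$ on the event \eqref{eq:E}.

Under the posterior, the squared distance to the mean is distributed as $(\sigma^2/m)\sum_i\mu_iZ_i^2$. Here the $Z_i$ are independent standard normal variables and the $\mu_i$ are the eigenvalues of $G^{1/2}(\hat G+\lambda I)^{-1}G^{1/2}$. Since $\sum_i\mu_i\le2\cN$, Markov's inequality gives the upper bound.

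By \eqref{eq:stable} below and \eqref{eq:emul}, we have $\|\sum_uc_u\tilde B_{Ju}\|_2\gtrsim2^{-Jd/2}|c|$ for large $n$. The block of $G$ at level $J$ thus has smallest eigenvalue at least a multiple of $2^{-Jd}/H$, which exceeds $\lambda$ for large $n$. By interlacing, $G$ has at least $2^{Jd}$ eigenvalues above $\lambda$. On \eqref{eq:E}, at least $2^{Jd}$ of the $\mu_i$ are then at least $1/3$. Hence $r_\alpha^2\gtrsim2^{Jd}/m\asymp\varepsilon_n^2$.\qed

\subsection{Proof of Theorem \ref{thm:cover} and Corollary \ref{cor}}

Condition on the first three samples. Put $g=f_0-\hat f$ and $c_\delta=(1+\delta)/(1-\delta)$. The residual $e=Y-\hat f(X)$ satisfies $\EE(e\mid X)=g(X)$ and $\EE(e^2\mid X)\le v$.

Let $\cA_J$ and $\cN_J$ refer to the layer made of $\hat f/M$ and the frozen nodes up to level $J$. To approximate $g$, give the first node the weight $-M$, at a cost of $\lambda M^2$, and approximate $f_0$ by the frozen nodes. Since $\nu_0(\ell)=1$, Lemma \ref{lem:approx} yields
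\begin{equation}\label{eq:AN}
\begin{aligned}
\cA_J(g)&\le3M^2\Big(4^{-J\beta}+\lambda q^dH\sum_{j\le J}4^{-j\beta}\nu_j(\ell)\Big),\\
\cN_J&\le1+q^d\sum_{j\le J}\nu_j(\ell).
\end{aligned}
\end{equation}
No smoothness of $\hat f$ is used here.

Let $E$ be the event \eqref{eq:E} for $J=\bar J$. By passing to principal submatrices, we see that on $E$ the same inequalities hold for every $J$, and hence for $\hat J$. Both $E$ and $\hat J$ are determined by $X'_1,\dots,X'_\ell$. Thus on $E$ we may apply Lemma \ref{lem:U} conditionally on these points.

\medskip\noindent\emph{Part (i).} By Lemma \ref{lem:occ}, with probability at least $1-\alpha/4$ we have $\nu_j(\ell)\le\hat\nu_j$ for all $j\le\bar J$. By \eqref{eq:AN} this implies $\cA_{\hat J}(g)\le b_{\hat J}^2$ and $\cN_{\hat J}\le\hat N_{\hat J}$. On this event and $E$, Lemma \ref{lem:U} gives
\[
\|g\|_P^2\le c_\delta(U+z_{\hat J})+b_{\hat J}^2\le\hat R^2
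\]
with conditional probability at least $1-\alpha/2$. The total failure probability is at most $\alpha/4+\alpha/(4n)+\alpha/2\le\alpha$.

\medskip\noindent\emph{Part (ii).} Almost surely $D_j\le K_*2^{jd_*}$, so that $\hat\nu_j\lesssim2^{jd_*}+\log n$. Therefore, for every $J\le\bar J$,
\[
z_J+b_J^2\lesssim\frac{2^{Jd_*/2}}n+4^{-J\beta}\Big(1+\frac{2^{Jd_*}\log^3n}{\ell}\Big)+\frac{\log^4n}n .
\]
Take the largest $J$ with $2^J\le\min\{n^{2/(4\beta+d_*)},(\ell/\log^3n)^{1/d_*}\}$. For large $n$ it lies in $\{0,\dots,\bar J\}$, and the right hand side is $O(\rho_n^2)$. By the definition of $\hat J$,
\[
z_{\hat J}+b_{\hat J}^2\lesssim\rho_n^2 .
\]
By Lemma \ref{lem:occ}, with probability at least $1-\gamma$ we have $\nu_j(\ell)\le\hat\nu_j/\gamma$ for all $j\le\bar J$. Then $\cA_{\hat J}(g)\le b_{\hat J}^2/\gamma$ and $z(\cN_{\hat J},\gamma)\le z_{\hat J}/\gamma$. The two inequalities of Lemma \ref{lem:U} now show that, with probability at least $1-2\gamma-1/n$,
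\[
\|g\|_P^2\le\hat R^2+C\rho_n^2,\qquad \hat R^2\le c_\delta^2\|g\|_P^2+C\rho_n^2 .
\]
Take square roots and use $c_\delta-1\le4\delta=2/\sqrt{\log n}$.

\medskip\noindent\emph{The corollary.} Its display follows from (ii), Theorem \ref{thm:rate} and $\log n/\sqrt n\lesssim\rho_n$. The first term of $\rho_n$ is at most $n^{-s/(2s+d_*)}$ when $s\le2\beta$. It dominates the second term if $\beta>d_*/4$ or $\ell=n^2$. If $\beta\le d_*/4$, the condition $s<\beta d_*/(d_*-2\beta)$ implies both $s<2\beta$ and $s/(2s+d_*)<\beta/d_*$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $K$ be the $d_*$-th power of an integer, and divide $[0,1]^{d_*}$ into $K$ equal cells. Fix a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals one at its centre. Let $\Psi_1,\dots,\Psi_K$ be its rescaled copies on the cells, viewed as functions of the first $d_*$ coordinates. For $\omega\in\{-1,0,1\}^K$ put
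\[
f_\omega=a\sum_{u=1}^K\omega_u\Psi_u,\qquad a=c_0K^{-\beta/d_*}.
\]
For small $c_0$, all $f_\omega$ lie in $C_d^\beta(M_0)$ and $a\le\sigma$. The designs below are supported on the centres of the cells, and $\PP(Y=\pm\sigma\mid X)=(1\pm f_\omega(X)/\sigma)/2$.

\medskip\noindent\emph{Part (i).} Take $K\asymp n^{2d_*/(4\beta+d_*)}$ and let $P$ be uniform on the centres. Let $\omega,\omega'$ be independent and uniform on $\{-1,1\}^K$. The likelihood ratio of the mixture over $\omega$ with respect to $f_0=0$ has second moment
\[
\EE\Big(1+\frac{a^2\langle\omega,\omega'\rangle}{\sigma^2K}\Big)^n\le\exp\Big(\frac{n^2a^4}{2\sigma^4K}\Big)\le e^{Cc_0^4}.
\]
For small $c_0$ the total variation distance is therefore at most $\eta$. Under $f_0=0$, the ball then contains both $0$ and some $f_\omega$ with $\omega\in\{-1,1\}^K$, with probability at least $1-2\alpha-\eta$. On this event $2\check R\ge\|f_\omega\|_P=a$.

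\medskip\noindent\emph{Part (ii).} A cell that is observed only once does not reveal whether it carries a signal of random sign. We use a small fraction of heavier cells to hide the information in the cells that are observed more often.

\emph{Matching moments.} Let $r=\lceil2\log\ell\rceil$, $x_0=1/(100C^2)$, and $x_i=i^2$ for $1\le i\le r$. Put $\mu_0=1$ and
\[
\mu_i=-\frac{x_0}{i^2}\prod_{1\le j\le r,\ j\ne i}\frac{j^2-x_0}{j^2-i^2},\qquad1\le i\le r .
\]
Lagrange interpolation at $0,x_1,\dots,x_r$, evaluated at $x_0$, gives $\sum_{i=0}^r\mu_ix_i^h=0$ for $h=1,\dots,r$. Moreover
\[
\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le2,\qquad\text{so}\qquad\sum_{i=1}^r|\mu_i|\le4x_0 .
\]
Define probabilities $p_i\propto|\mu_i|/x_i$, signs $\epsilon_i=\operatorname{sign}\mu_i$ and intensities $t_i=x_i/(2e^2r)$, for $0\le i\le r$. Then
\begin{equation}\label{eq:match}
\sum_{i=0}^rp_i\epsilon_it_i^h=0\quad(h=2,\dots,r+1),\qquad t_0\le t_i\le t_r=\frac r{2e^2}.
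\end{equation}
Let $K$ be the smallest $d_*$-th power with $Kt_0\ge2(n+\ell)$. Thus $K\asymp\ell\log\ell$.

\emph{Two priors on $\mathcal M$.} Give each cell $u$ an independent type $i(u)$ with law $(p_i)$, and let $P$ give its centre a mass proportional to $t_{i(u)}$. Under the prior $\pi_+$ the cell is active if $\epsilon_{i(u)}=1$. Under $\pi_-$ it is active if $\epsilon_{i(u)}=-1$. Active cells receive independent uniform signs $\omega_u$, and the other cells receive $\omega_u=0$. Then
\[
\frac{\|f_\omega\|_P^2}{a^2}=\frac{\sum_ut_{i(u)}1\{u\text{ active}\}}{\sum_ut_{i(u)}} .
\]
The denominator has mean $\tau\ge2\ell$, and both sums have variance at most $t_r\tau=o(\tau^2)$. Under $\pi_\pm$ the ratio therefore equals
\[
\frac{\sum_{i:\,\epsilon_i=\pm1}|\mu_i|}{\sum_i|\mu_i|}+o_\PP(1).
\]
The leading term is at least $1/(1+4x_0)$ under $\pi_+$ and at most $4x_0$ under $\pi_-$. Hence, with probability tending to one,
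\begin{equation}\label{eq:sep}
\|f_\omega\|_P\ge3a/4\ \text{ under }\pi_+,\qquad C\|f_\omega\|_P\le a/4\ \text{ under }\pi_- .
\end{equation}

\emph{The priors cannot be distinguished.} Suppose first that cell $u$ yields a Poisson$(t_{i(u)})$ number of labelled observations. Under either prior the data of different cells are independent and identically distributed. Let $Q_k$ and $Q_k^0$ be the laws of $k$ responses from an active and from an inactive cell. Because the sign is uniform, $Q_k=Q_k^0$ for $k\le1$. The probabilities under $\pi_+$ and $\pi_-$ that a cell yields $k$ observations with responses $y$ differ by
\[
\big(Q_k(y)-Q_k^0(y)\big)\sum_ip_i\epsilon_ie^{-t_i}\frac{t_i^k}{k!}.
\]
Expand the exponential and use \eqref{eq:match}. The total variation distance for one cell is then at most
\[
\sum_{k\ge2}\sum_{h\ge k}\frac{|\sum_ip_i\epsilon_it_i^h|}{k!\,(h-k)!}\le\sum_{h\ge r+2}\frac{(2t_r)^h}{h!}\le\sum_{h\ge r+2}e^{-h}\le\ell^{-2}.
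\]
For all cells together it is at most $K\ell^{-2}\to0$.

Given the types and signs, the pooled observations in random order form an independent sample from the corresponding law in $\mathcal M$. Its size is Poisson with mean at least $2(n+\ell)$, so it is at least $n+\ell$ with probability tending to one, uniformly. Keep the first $n+\ell$ observations and erase the last $\ell$ responses. This shows that the two mixtures are also at total variation distance $o(1)$ in the original experiment.

\emph{Conclusion.} By coverage and \eqref{eq:sep}, the event $\check R\ge3a/4$ has probability at least $1-\alpha-o(1)$ under $\pi_+$, and hence also under $\pi_-$. By \eqref{eq:sep} again, the event $\check R>C\|f_\omega\|_P+a/4$ has probability at least $1-\alpha-o(1)$ under $\pi_-$. The supremum over $\mathcal M$ is at least this average, and $a\asymp(\ell\log\ell)^{-\beta/d_*}$.\qed

\section{Approximation by frozen nodes under an arbitrary design}\label{app:spline}

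We use standard facts on the spaces $V_j=\operatorname{span}\{B_{ju}\}_u$ on $[0,1]^d$, for which see \cite{DP}. The spaces are nested. For $p\in\{2,\infty\}$, with norms taken with respect to Lebesgue measure,
\begin{equation}\label{eq:stable}
\Big\|\sum_uc_uB_{ju}\Big\|_p\asymp2^{-jd/p}\|c\|_{\ell_p}.
\end{equation}
For $0<s<q-1$, the $L_p$-distance from $f$ to $V_j$ is at most $C2^{-js}\|f\|_{B^s_{p,\infty}}$. The H\"older space of order $s$ embeds in $B^s_{\infty,\infty}$ and the Sobolev space embeds in $B^s_{2,\infty}$.

Since $x\mapsto\min(1,x)$ is subadditive, we also have
\begin{equation}\label{eq:count}
\sum_u\min\{1,tP(S_{ju})\}\le q^d\nu_j(t).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
Take $p=\infty$ in case (a) and $p=2$ in case (b). Choose $f_j\in V_j$ with $\|f-f_j\|_p\lesssim M_02^{-js}$, put $f_{-1}=0$, and write $f_j-f_{j-1}=\sum_uc_{ju}B_{ju}$. Then \eqref{eq:c1} holds in both cases.

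In case (a), \eqref{eq:stable} gives $|c_{ju}|\lesssim M_02^{-js}$, and \eqref{eq:c2} follows from \eqref{eq:count}. In case (b) it gives $\sum_uc_{ju}^2\lesssim M_0^22^{jd}4^{-js}$. The density bounds give
\[
\min\{1,tP(S_{ju})\}\lesssim\min\{1,t2^{-jd}\}\lesssim2^{-jd}\nu_j(t),
\]
and \eqref{eq:c2} follows again.
\end{proof}

\begin{lem}\label{lem:approx}
Let $(f,P)\in\cF^s(M)$, $1\le t\le n^2$ and $\lambda=\Lambda/t$. Consider a layer made of $k$ arbitrary nodes and the frozen nodes up to level $J\le\bar J$. Then
\begin{align*}
\cA(f)&\le M^2\Big(3\cdot4^{-Js}+\lambda+\lambda q^dH\sum_{j\le J}4^{-js}\nu_j(t)\Big),\\
\cN&\le k+q^d\sum_{j\le J}\nu_j(t).
\end{align*}
The first bound is achieved by weights that vanish on the $k$ arbitrary nodes.
\end{lem}

\begin{proof}
Call a pair $(j,u)$ with $j\le J$ heavy if $tP(S_{ju})>1$, and light otherwise. Choose $w$ so that
\[
w^T\phi=\sum_{\rm heavy}c_{ju}\tilde B_{ju},\qquad |w|^2=q^dH\sum_{\rm heavy}c_{ju}^2 .
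\]
The difference $f-w^T\phi$ is the sum of the remainder in \eqref{eq:c1} and the two functions
\[
R_1=\sum_{\rm light}c_{ju}B_{ju},\qquad R_2=\sum_{\rm heavy}c_{ju}(B_{ju}-\tilde B_{ju}).
\]
Since $\sum_{j\le J}\sum_uB_{ju}\le H$, the Cauchy--Schwarz inequality gives
\[
\|R_1\|_P^2\le H\sum_{\rm light}c_{ju}^2P(S_{ju}).
\]
Taking $t=1$ in \eqref{eq:c2} shows that $\sum_uc_{ju}^2P(S_{ju})\le M^2$. By \eqref{eq:emul}, each level of $R_2$ therefore has norm at most $(nHq^d)^{-1}q^{d/2}M$. Hence $\|R_2\|_P\le M/n$. As $3/n^2\le3/t\le\lambda$, we obtain
\[
\|f-w^T\phi\|_P^2+\lambda|w|^2\le3M^24^{-Js}+\lambda M^2+\lambda q^dH\sum_{j\le J}\sum_uc_{ju}^2\min\{1,tP(S_{ju})\}.
\]
The first bound now follows from \eqref{eq:c2}.

A positive definite matrix $W$ satisfies $(W^{-1})_{ii}\ge1/W_{ii}$. Therefore
\[
\cN=\sum_i\big(1-\lambda[(G+\lambda I)^{-1}]_{ii}\big)\le\sum_i\frac{G_{ii}}{G_{ii}+\lambda}.
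\]
Each arbitrary node contributes at most one. A frozen node has $G_{ii}\le P(S_{ju})$, so it contributes at most $\min\{1,tP(S_{ju})\}$. Apply \eqref{eq:count}.
\end{proof}

The unknown quantities $\nu_j(\ell)$ can be bounded from the data.

\begin{lem}\label{lem:occ}
For $\gamma\in(0,1)$, with probability at least $1-\gamma$ we have $\nu_j(\ell)\le4D_j+8H/\gamma$ for all $j\le\bar J$.
\end{lem}

\begin{proof}
Since $1-(1-p)^\ell\ge1-e^{-\ell p}\ge\min(1,\ell p)/2$, we have $\EE D_j\ge\nu_j(\ell)/2$. The occupation indicators of two different cubes are negatively correlated, because $(1-p-p')^\ell\le(1-p)^\ell(1-p')^\ell$. Thus $\Var D_j\le\EE D_j$, and
\[
\PP\big(4D_j<\nu_j(\ell)\big)\le\PP(D_j<\EE D_j/2)\le8/\nu_j(\ell).
\]
This is at most $\gamma/H$ when $\nu_j(\ell)>8H/\gamma$. At the other levels there is nothing to prove. A union bound over the $H$ levels finishes the proof.
\end{proof}

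\section{Concentration and error estimation for a general last layer}\label{app:general}

In this appendix $\phi:[0,1]^d\to\RR^p$ is any fixed measurable map with $p\le\bar p$ and $|\phi|^2\le2$. Its Gram matrix may be singular. Put $A=(\hat G+\lambda I)^{-1}$. On the event \eqref{eq:E},
\begin{equation}\label{eq:A}
\frac{(G+\lambda I)^{-1}}{1+\delta}\le A\le\frac{(G+\lambda I)^{-1}}{1-\delta},\qquad G\le2A^{-1},\qquad\tr(GA)\le2\cN .
\end{equation}

\begin{lem}\label{lem:gram}
If $\hat G$ is based on $t$ independent draws from $P$ and $\lambda=\Lambda/t$, then \eqref{eq:E} fails with probability at most $\alpha/(4n)$.
\end{lem}

\begin{proof}
We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro} in the following form. Suppose that independent positive semidefinite $p\times p$ matrices have norms at most $R$, and that their sum has mean $I$. Then the sum has an eigenvalue outside $[1-\delta,1+\delta]$ with probability at most $2pe^{-\delta^2/(3R)}$.

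Let $W=(G+\lambda I)^{-1/2}$. The matrix $W(\hat G+\lambda I)W$ has mean $I$. It is the sum of the matrices $t^{-1}W\phi(X_i)\phi(X_i)^TW$, whose norms are at most $2/\Lambda$, and of the deterministic matrix $\lambda W^2$. Divide the latter into equal pieces of norm at most $2/\Lambda$. The failure probability is then at most $2\bar pe^{-\delta^2\Lambda/6}=\alpha/(4n)$.
\end{proof}

The next lemma is a version of the usual ridge regression bound in terms of the effective dimension \cite{CDV}.

\begin{lem}\label{lem:post}
Let $t=m$ and let $E$ be the event \eqref{eq:E}. In model \eqref{eq:model} the posterior of Section \ref{sec:prior} satisfies
\[
\EE\Big[1_E\int\|f-f_0\|_P^2\,d\Pi_\phi(f)\Big]\le6\cA(f_0)+4\sigma^2\cN/m .
\]
\end{lem}

\begin{proof}
The posterior of $w$ is $N(\bar w,\sigma^2A/m)$, where $\bar w=m^{-1}A\sum_i\phi(X_i)Y_i$. Given the design, $\bar w$ has covariance at most $\sigma^2A\hat GA/m\le\sigma^2A/m$. Its conditional mean $\tilde w$ minimizes
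\[
F(w)=\frac1m\sum_i\big(f_0(X_i)-w^T\phi(X_i)\big)^2+\lambda|w|^2 .
\]
On $E$, the conditional expectation of the integral is therefore at most
\[
\|\tilde w^T\phi-f_0\|_P^2+2\sigma^2\tr(GA)/m\le\|\tilde w^T\phi-f_0\|_P^2+4\sigma^2\cN/m .
\]
Let $w_0$ attain $\cA(f_0)$. Then
\[
(w_0-\tilde w)^TA^{-1}(w_0-\tilde w)=F(w_0)-F(\tilde w)\le F(w_0).
\]
By \eqref{eq:A} and the triangle inequality, $\|\tilde w^T\phi-f_0\|_P^2\le4F(w_0)+2\cA(f_0)$ on $E$. Finally, $\EE F(w_0)=\cA(f_0)$.
\end{proof}

\begin{lem}\label{lem:U}
Let $\hat G$ be a fixed matrix satisfying \eqref{eq:E}. Let $(X_i,e_i)$, $i\le m$, be independent copies of a pair with $X\sim P$, $\EE(e\mid X)=g(X)$ and $\EE(e^2\mid X)\le v$. Put $\xi_i=e_i\phi(X_i)$ and
\[
U=\frac1{m(m-1)}\sum_{i\ne i'}\xi_i^TA\xi_{i'} .
\]
Let $c_\delta=(1+\delta)/(1-\delta)$ and let $z$ be as in \eqref{eq:z}. With probability at least $1-\gamma$,
\[
\|g\|_P^2\le c_\delta\big(U+z(\cN,\gamma)\big)+\cA(g)\qquad\text{and}\qquad U\le c_\delta\|g\|_P^2+z(\cN,\gamma).
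\]
\end{lem}

\begin{proof}
Let $a=\EE\xi_1=\int g\phi\,dP$ and $Q=\EE U=a^TAa$. Completing the square gives
\[
a^T(G+\lambda I)^{-1}a=\max_w\{2w^Ta-w^T(G+\lambda I)w\}=\|g\|_P^2-\cA(g).
\]
Together with \eqref{eq:A} this shows that
\begin{equation}\label{eq:Q}
\frac{\|g\|_P^2-\cA(g)}{1+\delta}\le Q\le\frac{\|g\|_P^2}{1-\delta}.
\end{equation}
The covariance matrix $\Gamma$ of $\xi_1$ is at most $vG$. In the decomposition
\[
U-Q=\frac2m\sum_ia^TA(\xi_i-a)+\frac1{m(m-1)}\sum_{i\ne i'}(\xi_i-a)^TA(\xi_{i'}-a)
\]
the two sums are uncorrelated. By \eqref{eq:A} we have $AGA\le2A$, and hence $\tr(AGAG)\le4\cN$. Since $m\ge2$, it follows that
\[
\Var U=\frac{4a^TA\Gamma Aa}m+\frac{2\tr(A\Gamma A\Gamma)}{m(m-1)}\le\frac{8vQ}m+\frac{16v^2\cN}{m^2}.
\]
By Chebyshev's inequality, with probability at least $1-\gamma$,
\[
|U-Q|\le\sqrt{\frac{8vQ}{m\gamma}}+\frac{4v}m\sqrt{\frac\cN\gamma}\le\delta Q+z(\cN,\gamma).
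\]
Combining this with \eqref{eq:Q} gives both claims.
\end{proof}

\end{document}
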